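\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}
\newcommand{\SubBar}{\mathfrak b}

\title{From Neuron Deletion to Dimension-Free Barrier Decay\\ in Shallow ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider one-hidden-layer ReLU networks of width $m$ on $\R^n$, with first-layer rows in the unit ball, an $\ell_1$ output penalty, and a convex Lipschitz loss. Baturin showed that two points of a fixed sublevel above the limiting optimal value can be joined with excess $O(m^{-1/(n-1)})$ when $n\ge2$, and with no excess when $n=1$ and $m\ge4$. We give a short proof of this theorem and of the finite-width bound behind it. Room for a narrow reference network is made by deleting the smallest output coefficients, and the whole path comes from one three-segment construction. Normalization to the sphere, covering numbers, cluster selection, and neuron-by-neuron permutation are not needed. The argument gives the excess $O(1/m)$ in every dimension. It also turns an approximation rate $O(l^{-s})$ into a near-optimal barrier rate $O(m^{-s/(s+1)})$, and with sampling in place of deletion it improves the unconditional near-optimal rate from $O(m^{-1/(n+1)})$ to $O(m^{-1/2})$.
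\end{abstract}

\section{Introduction}\label{sec:introduction}

This paper concerns the height of the barrier between two shallow networks whose regularized risks are both at most $\lambda$. The barrier is known to vanish as the width grows. We ask how little is needed to prove it.

Freeman and Bruna \cite{FreemanBruna2017} introduced the basic strategy for quadratic loss: free $l$ of the $m$ neurons at each endpoint, install a good width-$l$ network in the freed positions, and pass to it using convexity in the output layer. Baturin \cite{Baturin2026} carried this out for convex Lipschitz losses. That paper proves a finite-width path bound \cite[Theorem~4.2]{Baturin2026} and derives from it a uniform decay theorem at fixed levels \cite[Theorem~5.5]{Baturin2026}. Both works free neurons by finding a cluster of nearly parallel first-layer rows and merging it. Finding the cluster takes a covering of the sphere, which is how the input dimension enters the exponent.

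Our observation is that the penalty already supplies neurons that are cheap to remove. It bounds the $\ell_1$ norm of the output vector $\theta$ on a sublevel, independently of the width, and the index set $S$ of the $l$ smallest coefficients satisfies
\[
\sum_{i\in S}\abs{\theta_i}\le\frac lm\norm{\theta}_1 .
\]
Deleting these neurons costs $O(l/m)$, wherever their rows point.

The paper makes three contributions.
\begin{enumerate}
\item We derive Baturin's finite-width bound, with the same constant, from a single path lemma. It replaces both the bridge estimate and the permutation procedure of the original proof.
\item We derive the fixed-level theorem, under the same hypotheses, from the inequality above. It replaces the sphericalization, metric-entropy, and cluster-merging lemmas, and gives the rate $O(1/m)$. This equals the earlier rate for $n=2$ and is faster for $n\ge3$. Exact connectivity for $n=1$ and $m\ge4$ is included.
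\item We recover the moving-level corollaries of \cite{Baturin2026} with exponents that do not depend on $n$.
\end{enumerate}

No earlier result on neural networks is used in the proofs. As in \cite{Baturin2026}, the statements concern the existence of paths and say nothing about training dynamics.

Section~\ref{sec:related} identifies the sources of the ingredients, and Section~\ref{sec:setting} sets up notation and three elementary properties of the objective. The finite-width bound is proved in Section~\ref{sec:finite} and the rates in Section~\ref{sec:rates}. Section~\ref{sec:discussion} describes the limits of the argument.

\section{Related Work}\label{sec:related}

\subsection{Sublevel-set topology}
The model, the barrier quantities, and the theorems to be reproved are those of Baturin \cite{Baturin2026}. The compression functional and the narrow reference network go back to Freeman and Bruna \cite{FreemanBruna2017}, who state an energy gap $O(m^{-1/n})$. Wang, Shen, Zhao, and Zhang \cite{Wang2020} use the same clustering step for networks with a skip connection and convex, locally Lipschitz losses. We keep the reference network and drop the clustering.

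Venturi, Bandeira, and Bruna \cite{Venturi2019} exclude spurious valleys at large width when the intrinsic dimension is finite, and show more generally that they are avoided with high probability above low risk levels. For finite samples, exact connectivity holds beyond a width that depends on the sample size; see Nguyen \cite{Nguyen2019} and, for regularized objectives, Kim, Mishkin, and Pilanci \cite{Kim2024}. The bounds here apply to expected risk and to every pair of points in a sublevel.

\subsection{Dropout and approximate connectivity}
The work closest to our method is that of Kuditipudi et al.\ \cite{Kuditipudi2019}. Their paths alternate between interpolating output weights and moving neurons whose output weights vanish, and Lemma~\ref{lem:layer} with $r=0$ consists of these two moves. Their Theorem~3 drops a small random fraction of neurons and passes through a narrow network, assuming that the endpoints are noise stable. Shevchenko and Mondelli \cite{ShevchenkoMondelli2020} prove dropout stability for SGD solutions and obtain two-layer barriers with dimension-free width dependence $\sqrt{\log m/m}$. Nguyen, Br\'echet, and Mondelli \cite{Nguyen2021} bound the loss along a path between arbitrary points by the losses of optimized subnetworks. Removing neurons to build a path is thus an established idea. What we add is that in the penalized model deletion works at every point of a sublevel, with no stability hypothesis and at a cost linear in the deleted fraction.

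\subsection{Pruning and approximation theory}
Discarding the weights of least magnitude is a standard compression heuristic; see, for example, Han et al.\ \cite{Han2015}. Lemma~\ref{lem:sampling} is Maurey's sampling argument \cite{Pisier1981}, familiar for neural networks from Barron \cite{Barron1993}. Baturin uses it to estimate the optimal value at a given width, and we apply it to the endpoints as well. The two main theorems do not depend on it.

\section{Model and Quantities}\label{sec:setting}

We follow the notation of \cite{Baturin2026}. Let $B_2^n$ be the closed Euclidean unit ball and let $\mathcal W_m=(B_2^n)^m\times\R^m$, a convex set. A point $\vartheta=(W,\theta)\in\mathcal W_m$ consists of $m$ neurons $(w_i,\theta_i)$. The $i$th neuron, or the index $i$, is \emph{active} if $\theta_i\ne0$, and $\norm{\theta}_0$ counts the active indices. For a random pair $(X,Y)$ and $\kappa>0$, the predictor, risk, and objective are
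\begin{gather*}
\Phi_m(x;W,\theta)=\sum_{i=1}^m\theta_i\relu(w_i^\top x),\\
R_m(W,\theta)=\E\,\mathcal L\bigl(Y,\Phi_m(X;W,\theta)\bigr),
\qquad
F_m(W,\theta)=R_m(W,\theta)+\kappa\norm{\theta}_1 .
\end{gather*}
The hypotheses below are those of \cite{Baturin2026} and are in force throughout.

\begin{assumption}[Standing hypotheses]\label{ass:standing}
Both $\E\norm{X}_2^2$ and $\E\abs{\mathcal L(Y,0)}$ are finite. Almost surely, $\mathcal L(Y,\cdot)$ is convex and $L$-Lipschitz for a fixed $L<\infty$. The risks $R_m$, $m\ge1$, have a common lower bound $\underline R\in\R$.
\end{assumption}

All constants will be expressed through
\[
D_X=\norm{\E[XX^\top]}_{\mathrm{op}}^{1/2},
\qquad
K_\lambda=\frac{LD_X}{\kappa}(\lambda-\underline R).
\]

\begin{definition}[Sublevel and thickening]
Write $\Omega_m(\lambda)=\{\vartheta\in\mathcal W_m:F_m(\vartheta)\le\lambda\}$ and
\[
\SubBar_m(\lambda)
=\sup_{\vartheta^A,\vartheta^B\in\Omega_m(\lambda)}\ \inf_\gamma
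\Bigl(\max_{t\in[0,1]}F_m(\gamma(t))-\lambda\Bigr)_+ .
\]
Here $\gamma$ runs over continuous paths in $\mathcal W_m$ from $\vartheta^A$ to $\vartheta^B$, and an empty sublevel has thickening zero.
\end{definition}

The approximation and compression values are
\begin{align*}
e(l)&=\min_{\mathcal W_l}F_l,
\qquad e_\infty=\inf_{l\ge1}e(l),\\
\delta_W^{\mathcal L}(q,r;m)
&=\min\Bigl\{F_m(\widehat W,\eta):(\widehat W,\eta)\in\mathcal W_m,\
\norm{\eta}_0\le q,\ \max_i\norm{\hat w_i-w_i}_2\le r\Bigr\}.
\end{align*}

\begin{lemma}[Elementary properties]\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] The objective is convex in $\theta$ for fixed $W$. It is determined by the active neurons, regardless of their positions, the inactive rows, and the width.
\item[(b)] If $(W,\theta)\in\Omega_m(\lambda)$, then $\norm{\theta}_1\le(\lambda-\underline R)/\kappa$, so $LD_X\norm{\theta}_1\le K_\lambda$.
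\item[(c)] For any two points of $\mathcal W_m$,
\[
\abs{R_m(W,\theta)-R_m(W',\theta')}
\le LD_X\Bigl(\norm{\theta-\theta'}_1+\sum_i\abs{\theta_i'}\norm{w_i-w_i'}_2\Bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the definitions, since the predictor is linear in $\theta$. Part (b) follows from $R_m\ge\underline R$. For (c), the $i$th terms of the two predictors differ by at most
$\abs{\theta_i-\theta_i'}\,|w_i^\top X|+\abs{\theta_i'}\,|(w_i-w_i')^\top X|$.
Sum over $i$, and use $\E|v^\top X|\le D_X\norm{v}_2$ and the Lipschitz bound on the loss.
\end{proof}

By (b) and (c), $F_m$ is continuous with compact sublevels, so the minima above exist. By (a), a network of any width with at most $l$ active neurons has objective at least $e(l)$. In particular, $e(l)$ decreases to $e_\infty\ge\underline R$.

\section{A Finite-Width Path Bound}\label{sec:finite}

To join two networks, it is enough to control the indices at which both are active.

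\begin{lemma}[Common first layer]\label{lem:layer}
Let $(W,\theta),(W',\theta')\in\Omega_m(\Lambda)$ and $r\ge0$. Suppose that $\norm{w_i-w_i'}_2\le r$ whenever $\theta_i\theta_i'\ne0$. Then the two points are joined by a path in $\Omega_m(\Lambda+rK_\Lambda)$.
\end{lemma}

\begin{proof}
Let $V$ have rows $v_i=w_i$ if $\theta_i\ne0$ and $v_i=w_i'$ otherwise. Follow the straight segments
\[
(W,\theta)\longrightarrow(V,\theta)\longrightarrow(V,\theta')\longrightarrow(W',\theta').
\]
On the first, only inactive rows move, so the objective is constant. On the third, each active row stays within $r$ of $w_i'$, so the objective is at most $\Lambda+rK_\Lambda$ by Lemma~\ref{lem:basic}(b),(c). On the second, the objective is convex, and this bound holds at both ends.
\end{proof}

The next statement is \cite[Theorem~4.2]{Baturin2026}.

\begin{theorem}[Finite-width connectivity bound]\label{thm:finite}
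Let $\vartheta^A=(W_A,\theta_A)$ and $\vartheta^B=(W_B,\theta_B)$ lie in $\Omega_m(\lambda)$. Fix an integer $1\le l\le m$ and a radius $r\ge0$, and put
\[
\Lambda=\max\bigl\{\lambda,\ e(l),\
\delta_{W_A}^{\mathcal L}(m-l,r;m),\
\delta_{W_B}^{\mathcal L}(m-l,r;m)\bigr\}.
\]
Then some continuous path $\gamma$ in $\mathcal W_m$ from $\vartheta^A$ to $\vartheta^B$ satisfies
\[
\max_{t\in[0,1]}F_m(\gamma(t))
\le\Lambda+\frac{LD_X}{\kappa}\,r\,(\Lambda-\underline R).
\]
\end{theorem}

\begin{proof}
Let $\hat\vartheta^A$ and $\hat\vartheta^B$ attain the two compression values. Choose sets $S_A$ and $S_B$ of exactly $l$ indices that are inactive in $\hat\vartheta^A$ and $\hat\vartheta^B$, respectively. Take a width-$l$ network attaining $e(l)$, and form $\zeta^A,\zeta^B\in\mathcal W_m$ by placing its neurons in the positions $S_A$ and $S_B$, respectively, with zeros elsewhere. Fill $S_A\cap S_B$ first, in the same way for both copies.

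The six points
\[
\vartheta^A,\quad\hat\vartheta^A,\quad\zeta^A,\quad\zeta^B,\quad\hat\vartheta^B,\quad\vartheta^B
\]
lie in $\Omega_m(\Lambda)$, and Lemma~\ref{lem:layer} applies to each consecutive pair. Indeed, in the first and last pairs all corresponding rows are within $r$. The second and fourth pairs have no common active index. In the middle pair, every common active index lies in $S_A\cap S_B$, where the rows agree.
\end{proof}

\begin{remark}[What is simpler in the path]
The route through a reference network is that of \cite{FreemanBruna2017,Baturin2026}, with two changes. Only one layer moves at a time, so no estimate for simultaneous interpolation of both layers is required. The two copies of the reference network agree where they overlap, so there is no permutation through a buffer neuron and no separate case $l=m$.
\end{remark}

\section{Barrier Rates and Approximation Transfer}\label{sec:rates}

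It remains to bound the compression values. We do so with $r=0$, changing only output coefficients.

\begin{lemma}[Deleting the smallest coefficients]\label{lem:delete}
If $(W,\theta)\in\Omega_m(\lambda)$ and $1\le l\le m$, then
\[
\delta_W^{\mathcal L}(m-l,0;m)\le\lambda+K_\lambda\frac lm .
\]
\end{lemma}

\begin{proof}
Obtain $\eta$ from $\theta$ by setting $l$ entries of smallest absolute value to zero. The penalty does not increase, and $\norm{\theta-\eta}_1\le(l/m)\norm{\theta}_1$. By Lemma~\ref{lem:basic}(b),(c), the risk increases by at most $K_\lambda l/m$.
\end{proof}

\begin{theorem}[Uniform decay at a fixed level]\label{thm:fixed}
Let $\lambda>e_\infty$, and choose $l_\lambda$ with $e(l_\lambda)\le\lambda$. In every input dimension and for every $m\ge l_\lambda$, any two points of $\Omega_m(\lambda)$ are joined by a continuous path $\gamma$ in $\mathcal W_m$ with
\begin{equation}
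\max_{t\in[0,1]}F_m(\gamma(t))\le\lambda+\frac{K_\lambda l_\lambda}{m}.
\label{eq:fixed}
\end{equation}
If $n=1$ and $m\ge4$, every nonempty sublevel is path connected, so $\SubBar_m(\lambda)=0$ for all $\lambda\in\R$.
\end{theorem}

\begin{proof}
For \eqref{eq:fixed}, insert Lemma~\ref{lem:delete} into Theorem~\ref{thm:finite} with $l=l_\lambda$ and $r=0$.

Now let $n=1$, $m\ge4$, and $(W,\theta)\in\Omega_m(\lambda)$ for any $\lambda$. Among the positive rows, if there are any, let $w_j$ have the largest absolute value. Each positive row satisfies
\[
\relu(w_ix)=\frac{w_i}{w_j}\relu(w_jx),
\qquad 0<\frac{w_i}{w_j}\le1 .
\]
Give neuron $j$ the coefficient $\sum_{i:w_i>0}\theta_iw_i/w_j$. Treat the negative rows in the same way, and set all other coefficients to zero. The predictor is unchanged, the penalty does not increase, and at most $2\le m-2$ neurons are active. Hence $e(2)\le\lambda$ and $\delta_W^{\mathcal L}(m-2,0;m)\le\lambda$. Since this holds at both endpoints, Theorem~\ref{thm:finite} with $l=2$ and $r=0$ gives a path in $\Omega_m(\lambda)$.
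\end{proof}

For $n\ge2$ we have $m^{-1}\le m^{-1/(n-1)}$. Theorem~\ref{thm:fixed} therefore contains all of \cite[Theorem~5.5]{Baturin2026}, with width threshold $M_\lambda=l_\lambda$ and constant $C_\lambda=K_\lambda l_\lambda$. The one-dimensional step is the two-ray reduction of that paper, carried out without moving any row.

This completes the proof of the main theorems. We turn to levels that vary with the width and may be as low as the optimal value $e(m)$.

\begin{corollary}[Transfer of approximation rates]\label{cor:transfer}
Suppose that $e(l)-e_\infty\le Al^{-s}$ for all $l\ge1$, where $A,s>0$. For every bounded sequence $\lambda_m\ge e(m)$,
\[
\SubBar_m(\lambda_m)=O\bigl(m^{-s/(s+1)}\bigr).
\]
\end{corollary}

\begin{proof}
Since $\lambda_m\ge e_\infty$, Theorem~\ref{thm:finite} and Lemma~\ref{lem:delete} give
$\SubBar_m(\lambda_m)\le\max\{Al^{-s},K_{\lambda_m}l/m\}$ for $1\le l\le m$. Take $l=\lceil m^{1/(s+1)}\rceil$.
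\end{proof}

When no approximation rate is assumed, we free half of the neurons by sampling.

\begin{lemma}[Maurey sampling]\label{lem:sampling}
If $(W,\theta)\in\Omega_m(\lambda)$ and $l\ge1$, then some $\eta\in\R^m$ with $\norm{\eta}_0\le l$ satisfies
\[
F_m(W,\eta)\le\lambda+K_\lambda l^{-1/2}.
\]
\end{lemma}

\begin{proof}
Put $a=\norm{\theta}_1$. If $a=0$, take $\eta=0$. Otherwise let $Z$ be the random vector equal to $a\operatorname{sgn}(\theta_i)$ times the $i$th coordinate vector with probability $\abs{\theta_i}/a$, and let $\eta$ be the average of $l$ independent copies of $Z$, drawn independently of the data. Then $\norm{\eta}_0\le l$ and $\norm{\eta}_1\le a$. Since $\E Z=\theta$ and the predictor is linear in the coefficients,
\[
\E_X\E_\eta\abs{\Phi_m(X;W,\eta)-\Phi_m(X;W,\theta)}^2
\le\frac1l\,\E_Z\E_X\Phi_m(X;W,Z)^2
\le\frac{a^2D_X^2}{l}.
\]
By Cauchy--Schwarz, the expected increase in risk is at most $LD_Xal^{-1/2}\le K_\lambda l^{-1/2}$. Some realization of $\eta$ does no worse than the expectation.
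\end{proof}

\begin{corollary}[Unconditional near-optimal rate]\label{cor:near}
For every $l\ge1$, we have $e(l)-e_\infty\le K_{e_\infty}l^{-1/2}$. For every $m\ge2$ and $\lambda\ge e(m)$,
\[
\SubBar_m(\lambda)\le K_\lambda\lfloor m/2\rfloor^{-1/2}.
\]
In particular, $\SubBar_m(\lambda_m)=O(m^{-1/2})$ for every bounded sequence $\lambda_m\ge e(m)$.
\end{corollary}

\begin{proof}
Whenever $\lambda\ge e(m)$, Lemma~\ref{lem:sampling} gives $e(l)\le\lambda+K_\lambda l^{-1/2}$. Taking $\lambda=e(m)$ and letting $m\to\infty$ proves the first claim. For the second, put $l=\lfloor m/2\rfloor$. Since $l\le m-l$, the lemma also bounds $\delta_W^{\mathcal L}(m-l,0;m)$ by $\lambda+K_\lambda l^{-1/2}$ for every $(W,\theta)\in\Omega_m(\lambda)$. Apply Theorem~\ref{thm:finite} with $r=0$.
\end{proof}

\begin{remark}[Comparison of exponents]
For $n\ge2$, the moving-level exponents in \cite{Baturin2026} are $s/((n-1)s+1)\le s/(s+1)$ and $1/(n+1)<1/2$. Together with the one-dimensional part of Theorem~\ref{thm:fixed}, the two corollaries above therefore imply \cite[Corollaries~5.7--5.9]{Baturin2026}.
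\end{remark}

\section{Discussion and Limitations}\label{sec:discussion}

The fixed-level constant hides no covering number. By Corollary~\ref{cor:near}, any positive integer $l_\lambda\ge K_\lambda^2/(\lambda-e_\infty)^2$ is admissible in Theorem~\ref{thm:fixed}. The bound then depends on the problem only through $L$, $D_X$, $\kappa$, $\lambda-\underline R$, and $\lambda-e_\infty$. It can deteriorate as $\lambda$ approaches $e_\infty$, which is the range covered by the two corollaries.

The penalty and the first-layer constraint are both used in an essential way. The penalty forces some coefficients to be small, and the constraint ensures that a small coefficient makes a small contribution to the predictor. The argument gives nothing when $\kappa=0$. Positive homogeneity, in contrast, appears only in the exact one-dimensional statement. Every other proof uses only that the activation is $1$-Lipschitz and vanishes at zero.

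We prove no lower bounds and do not claim that the exponents are optimal. In particular, the results do not decide whether a fixed sublevel is exactly connected at all large widths when $n\ge2$.

\section{Conclusion}\label{sec:conclusion}

Barrier decay in this model follows from two facts. Networks whose rows agree at their common active indices are joined without a barrier, and the $l$ smallest of $m$ coefficients carry at most the fraction $l/m$ of the $\ell_1$ norm. These give the fixed-level theorem of \cite{Baturin2026} with the rate $O(1/m)$ in every input dimension. The same path, combined with sampling, gives $O(m^{-1/2})$ at all bounded levels down to the optimum.

\end{document}
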